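# AdaptFD Can Iterate Any Circuit: Oscillation and Hardness in Adaptive Fraud Scoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fraud detector AdaptFD mixes each trust value with a learned default, using a coefficient that is itself computed from the trust values. We ask what this feedback can compute. We show that, for every choice of its two parameters, AdaptFD iterates any given Boolean circuit on a five-star rating network of linear size. We use the standard normalization, take the defaults to be means, and let the iteration run without a stopping rule. The simulation works from every start whose trust values keep a prescribed distance from 0 and 1. As a result, a user's fraud probability can swing forever between at most 0.74 and at least 0.99, and predicting its long-run behavior is PSPACE-hard. It is also PPAD-hard to estimate within 0.1 the scores of an approximate fixed point whose default trust is at least a prescribed positive constant. These are worst-case results, and the constants in the construction are large.

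## 1 Introduction

Many graph-based fraud detectors score users, items and ratings by mutual recursion. AdaptFD, due to Tang and Wong [11], adds entity-level smoothing to this scheme. The less an item's ratings are trusted, the more their trust is replaced by a default, which is learned during the run. Theorem 3 of [11] asserts that all scores approach their "true" values geometrically, at rate 3/4 under the standard normalization.

This smoothing changes the nature of the recursion. Without it, and with frozen defaults, the trust update is nonexpansive in the maximum norm. With it, distrust of an item generates further distrust, so small differences can be amplified. An amplifier suggests a question: *can a pattern of ratings make the detector compute?*

The main obstacle is that influence along a rating runs both ways. A user who carries a signal from one item to another also carries one back. We cancel the return signal with a second group of users, and keep the items at the edge of stability so that the remaining weak signal controls them.

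Our contributions hold for all parameters σ and λ, under the conventions of Section 3.

- We prove that AdaptFD iterates any Boolean circuit on a linear-size network, from every start whose trust values lie in a prescribed interval $[\eta,1-\eta]$. Small errors at every step are allowed (Theorem 5).
- We deduce that the scores need not converge, contrary to Theorem 3 of [11], and that their long-run behavior is PSPACE-hard to predict (Corollaries 6 and 7).
- We prove that the scores of approximate fixed points with default trust at least η are PPAD-hard to estimate within 0.1 (Theorem 8). This applies to every solver.

## 2 Related Work

### 2.1 Iterative Scoring on Bipartite Networks

AdaptFD descends from HITS [6], bias and prestige [8], and Rev2 [7], whose authors also state a rate of 3/4. Convergence has been studied for iterative filtering [2] and, through contraction conditions, for reputation-weighted averages [9]. Török et al. [12] give a structural criterion for the failure of the fitness–complexity iteration, where some values decay to zero. We know of no earlier universality or hardness theorem for AdaptFD or Rev2.

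### 2.2 Algorithms That Encode Computation

The simplex method [4] and online gradient descent [1] can encode polynomial-space computation, as can continuous-time Hopfield networks [10]. Our input offers few handles by comparison: an undirected graph with five edge labels, whose defaults the algorithm sets itself.

Reducing weakly coupled units near a bifurcation to a quadratic model is a technique of Hoppensteadt and Izhikevich [5]. We prove the version we need. Ring oscillators and two-phase latches are standard in digital design. Our PPAD reduction starts from Pure-Circuit, due to Deligkas et al. [3].

## 3 Problem Formulation

### 3.1 Preliminaries

Fix an integer $\sigma\ge1$ and a real $\lambda>0$. We use Eqs. (9)–(12) of [11], with the normalization $z=2$ required for ratings in $[-1,1]$. The defaults $q,t,f$ are updated to the means of quality $Q$, trust $T$ and fairness $F$, as [11] suggests for $q$. Like the convergence claim of [11], our results concern the iteration with no epoch limit or stopping test.

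We rescale as follows:
$$v=\tfrac{w+1}2,\quad H=\tfrac{Q+1}2,\quad y=\tfrac{q+1}2,\quad X=1-T,\quad P=1-F,\quad s=1-t,\quad g=1-f.$$
One to five stars correspond to $v=0,\frac14,\frac12,\frac34,1$, and $P(u)$ is the fraud probability of user $u$. Put
$$a=\frac1{2+\lambda},\qquad b=1-2a,\qquad \bar a=1-a,\qquad c=1-\frac1{4\bar a}.$$
Then $0<a<\frac12<c<\frac34$ and $a+\bar ac=\frac34$.

All our users give at least σ ratings. For a rating $r$ from user $u$ to item $p$, one iteration is then
$$\beta(p)=\operatorname*{mean}_{r\text{ at }p}X(r),\qquad H(p)=\operatorname*{mean}_{r\text{ at }p}\big[(1-X(r))v(r)+X(r)y\big],\tag1$$
$$D(r)=v(r)-H(p),\qquad B(u)=\operatorname*{mean}_{r\text{ by }u}D(r),\qquad Y(r)=aP(u)+a|D(r)|+b|B(u)|,\tag2$$
$$X'(r)=(1-\beta(p))Y(r)+\beta(p)s,\qquad P'(u)=\frac{g+\sum_{r\text{ by }u}(2-v(r))X'(r)}{1+\sum_{r\text{ by }u}(2-v(r))}.\tag3$$
The new defaults $y',s',g'$ are the means of $H,X',P'$.

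### 3.2 Runs and Fixed Points

Fix $\eta\in(0,\frac1{16}]$. A *state* is a vector $(X,P,y,s,g)$ with entries in $[0,1]$.

**Definition 1.** An *ε-run* is a sequence of states, each within ε in the maximum norm of the update of its predecessor. It is *admissible* if $t$ and all $T(r)$ start in $[\eta,1-\eta]$. An *ε-fixed point* is a state whose constant sequence is an ε-run. It is *nondegenerate* if $t\ge\eta$.

Exact runs are ε-runs. If the defaults are drawn uniformly and all entries start at their defaults, the run is admissible with probability $1-2\eta$. Some nondegeneracy condition is necessary, since $X\equiv P\equiv s=g=1$ is a fixed point on every network.

## 4 Methodology

We first make groups of items behave as analog NOR gates. We then amplify their signals and assemble a clocked circuit. Lemmas 1–4 are proved in the Appendix.

### 4.1 Layout

A *gate network* is a digraph without loops or isolated vertices. Gate $i$ has a *bias* $e_i=\pm1$ and a *speed* $\delta_i\in(0,1]$, and arc $j\to i$ has a *weight* $K_{ji}>0$. Degrees are bounded, and all parameters come from a fixed finite set.

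The construction has two small constants, μ and then $\varepsilon\le\mu^3$. Neither depends on the size of the gate network. Constants in $O(\cdot)$ are independent of μ, ε, that size and the iteration.

Each gate is a group of $L$ items with $N$ raters. It has a *ground* of $2L$ further items, which at least $N/\varepsilon$ private users rate with five stars. The other users are listed in Table 1. A user who rates a group rates all its items.

**Table 1.** User groups.

| Group | Ratings |
|---|---|
| core of $i$ | 2 stars to $i$ |
| inhibitor of $j\to i$ | 5 stars to $j$, 3 stars to $i$ |
| compensator of $j\to i$ | 1 star to $j$, 1 star to $i$ |
| balancer of $i$ | 1 star to $i$, 5 stars to its ground |
| damper of $i$ | 2 stars to $i$, 5 stars to its ground |

The last four groups are *auxiliary*. An auxiliary group of *mass* $m$ has $\mu mN$ users, and the core supplies the remaining raters. We take $L$ and $N$ so large that rounding changes each share by at most ε, and that every user gives at least $\max(\sigma,1/\varepsilon)$ ratings.

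### 4.2 Pin the Defaults

Let $y_*=\frac14+c+\ell\mu$, with a constant $\ell\ge0$ chosen in Section 4.4. For small μ we have $\frac34<y_*<1$. Add two blocks.

- Block A has $L$ items. Half of its users give all of them three stars, and half give five stars. It holds all but an ε fraction of the network's ratings.
- Block B consists of groups of $L$ items, each rated by one private user. A fraction $4(1-y_*)$ of these users give four stars, and the rest give five. It holds all but an ε fraction of the network's items.

**Lemma 1.** *There is $\rho<1$, depending only on λ and η, such that in every ε-run with $t^0\ge\eta$ the following are $O(\rho^k+\varepsilon)$ at iteration $k$:*

- *$|s-\frac14|$ and $|y-y_*|$;*
- *$\beta$ and $1-H$ on ground items;*
- *the differences in $\beta$ and in $H$ between two items of one gate.*

*If the run is admissible, then $s\ge\eta/2$ throughout.*

### 4.3 Balance the Gates

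Let $k_0$ be the first iteration with $\rho^{k_0}\le\mu^3$. From then on, Eqs. (4)–(6) below hold up to $O(\mu^3)$.

Fix a gate. Let $x$ be the mean of $X$ over its core ratings, and put $h=H-\frac14$. A *link* $r$ is the set of ratings from one auxiliary group to one item group. It has a value $v_r$, a mass $m_r$ and a mean distrust $X_r$. Summing over the links at the gate, (1) gives
$$\beta=x+\mu\sum m_r(X_r-x),\qquad h=(c+\ell\mu)\beta+\mu\sum m_r(v_r-\tfrac14)(1-X_r).\tag4$$
The core obeys $x'=(1-\beta)(ax+\bar a|h|)+\beta/4$. Write $|h|=h+2h_-$, where $h_-=\max(-h,0)$. Since $\bar ac+\frac14=\bar a$, we get
$$x'=x+\mu R-\beta(ax+\bar ah)+2\bar a(1-\beta)h_-,\qquad R=\bar a\ell\beta+\bar a\sum m_r(J_r-x).\tag5$$
Here $J_r=v_r-\frac14+(\frac54-v_r)X_r$ is the *load* of link $r$. The coefficient of $x$ in (5) is exactly 1, so the gate is critical.

The two links $n=1,2$ of an auxiliary group obey
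$$X_n'=(1-\beta_n)\big(aP+a|D_n|+b|B|\big)+\beta_n/4,\qquad P=\pi_1X_1+\pi_2X_2.\tag6$$
Grounds have $\beta=0$ and $H=1$. In the order of Table 1, $\pi_1=\frac25,\frac12,\frac12,\frac7{15}$, and $\pi_2=1-\pi_1$. The map (6) contracts with factor $a$. Let $X^\circ$ be its fixed point when the gates have $\beta=h=0$, and let $J^\circ$ be the corresponding loads.

- Inhibitor: $P=(0.45a+0.5b)/\bar a$ and $X_1^\circ>X_2^\circ>\frac14$. Both loads are positive.
- Compensator: $X_1^\circ=X_2^\circ=\frac14$. Both loads equal $\frac1{16}$.
- Balancer: $P=(\frac a8+\frac b{12})/\bar a\le\frac18$, so $X_1^\circ\le\frac{3a}8+\frac b{12}\le\frac3{16}$. Its load at the gate is at most $-\frac1{64}$.
- Damper: $X^\circ=0$, and its load at the gate is zero.

Given the inhibitor and compensator masses, we can therefore choose a balancer mass $m_i^\circ>0$ that makes $\sum m_rJ_r^\circ=0$ at gate $i$. Let $\Gamma_i=\sum m_rX_r^\circ$ for this choice. The actual balancer mass will be $m_i^\circ+\mu n_i$, for a constant $n_i$.

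### 4.4 Direct the Influence

Write $x_i=\mu(z_i+\xi_i)$, where $z_i=\Gamma_i(1-c)/c$. Appendix B shows that, after a transient,
$$-O(\mu)\le\xi_i\le O(1),\qquad \beta_i=\mu(\xi_i+\Gamma_i/c)+O(\mu^2),\qquad h_i=\mu c\,\xi_i+O(\mu^2).\tag7$$
It also shows that each auxiliary group stays within $O(\mu^2)$ of its current fixed point under (6). This fixed point is a smooth function of $\beta,h,|h|$ near zero, and $|h_i|=\mu c\xi_i+O(\mu^2)$. Hence (5) becomes
$$\xi_i'=\xi_i+\mu\big(-\tfrac34\xi_i^2+\mathcal A_i\big)+2\bar a(1-\beta_i)(h_i)_-/\mu+O(\mu^2),\tag8$$
where $\mathcal A_i$ is affine in $\xi_i$ and the values at neighboring gates. We now set its coefficients.

**Neighbors.** Take an inhibitor ($e=1$) or a compensator ($e=-1$). Move the gate at link 1 in the direction $(d\beta,dh)=(1,c)$. Differentiating (6) at its fixed point gives
$$\bar a\,dP=-\pi_1(X_1^\circ-\tfrac14+eac)-ebc/2,\qquad dX_2=a\,dP-ebc/2.$$
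The resulting coefficient at the other gate, per unit mass, is
$$\bar a(\tfrac54-v_2)\,dX_2=-(\tfrac54-v_2)\big[a\pi_1(X_1^\circ-\tfrac14+eac)+ebc/2\big].$$
The same formula holds with the links exchanged. An inhibitor therefore contributes $-A_1$ forward and $-A_2$ backward, and a compensator contributes $A_3$ in both directions, where
$$A_1=\tfrac{3a}{10}(X_1^\circ-\tfrac14+ac)+\tfrac{3bc}8,\qquad A_2=\tfrac{3a}{20}(X_2^\circ-\tfrac14+ac)+\tfrac{bc}8,\qquad A_3=\tfrac{5c}8(a^2+b).$$
We have $A_1>A_2>0$ and $A_3>0$.

Put $\kappa_{ji}=\delta_i^2K_{ji}/\delta_j$. Give the inhibitor of $j\to i$ mass $m=\kappa_{ji}/(A_1-A_2)$, and give its compensator mass $mA_2/A_3$. The net coefficient is $-\kappa_{ji}$ forward and **zero backward**.

**The gate itself.** In the direction $(d\beta,d|h|)=(1,c)$, a damper has
$$dP=\big[\pi_1(\tfrac14+ac)+bc/3\big]/\bar a<1,\qquad \chi:=dX_1=\tfrac14+a\,dP+(a+b/3)c<1.$$
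Thus the coefficient of $\xi_i$ in $\mathcal A_i$ is $\bar a\ell-\bar a(1-\chi)m_i^{\rm damp}$ plus a number that is already determined. Take $\ell$ large enough for all gates, and choose each damper mass to make this coefficient zero. Dampers affect neither $\Gamma_i$ nor the balance.

**The constant.** The constant term of $\mathcal A_i$ is affine in $n_i$ with nonzero slope, and involves no other $n_j$. Set it to $\frac43\delta_i^2e_i$.

Define the *level* $\zeta_i=3\xi_i/(4\delta_i)$ and the *input* $I_i=\sum_{j\to i}K_{ji}\zeta_j$.

**Lemma 2.** *For small μ there is a constant $k_*$ such that every admissible ε-run has all $\zeta_i\ge2$ at iteration $k_*$. From then on, (7) holds and*
$$\zeta_i'=\zeta_i+\mu\delta_i\,(e_i-\zeta_i^2-I_i)+W_i+O(\mu^2),\tag9$$
*where $0\le W_i=O(\mu)$, and $W_i=0$ if $\zeta_i\ge\sqrt\mu$. Eqs. (7) and (9) also hold at every nondegenerate ε-fixed point.*

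Measure *time* as $\mu(k-k_*)$. Call a gate *off* if $\zeta\le\sqrt\mu$ and *on* if $\zeta\ge\frac12$. For bias 1 and speed 1, Eq. (9) gives three rules.

- **R1.** While $I\ge2$, the level falls at rate at least $\frac12+\zeta^2$ until the gate is off. It is off within time 3 and stays off.
- **R2.** While $I\le\frac14$, the level rises at rate at least $\frac14$ until the gate is on. It is on within time 3, and never drops below a value in $(0,\frac12]$ that it has reached.
- **R3.** After time 1 the level is at most 2. It rises at rate at most 2, up to a total error $O(\mu)$.

For speed δ, divide all times by δ. With weights at least 6, these are NOR gates.

### 4.5 Amplify the Signal

An *output gate* has bias 1, speed δ, no outgoing arc, and one incoming arc from a gate of speed 1. It is stage 0 of an amplifier.

Each stage $n\ge1$ has its own items and its own users, both at most ε times as many as in stage $n-1$. Its users give one star to its items. They also rate the items of stage $n-1$, with two stars if $n=1$ and one star otherwise. A single *probe* user gives five stars to all items of the last stage.

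**Lemma 3.** *Choose δ small in terms of λ and the incoming weight. For each small μ there is a number of stages such that the following holds for small ε, after a constant delay. While the output gate is off, the probe has $P\ge0.99$. While it is on, the probe has $P\le0.74$. This applies to admissible ε-runs after $k_*$ and to nondegenerate ε-fixed points.*

### 4.6 Keep Time

In this section and the next, all arcs have weight $K$, a large absolute constant. Unless stated otherwise, gates have bias 1 and speed 1. Call a gate *active* if $\zeta\ge3/K$. An active gate forces $I\ge2$ at its successors.

A *timer* has bias $-1$ and no incoming arc. By Lemma 2, a timer of speed $\delta_0$ is on until time $1/(4\delta_0)$, and is permanently off from time $2/\delta_0$. *Short* timers have speed $10^{-2}$, and the *long* timer has speed $10^{-4}$.

Take a directed ring of gates $0,\dots,n-1$, with $n\ge100K$ odd. Feed the long timer into gate 0.

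**Lemma 4.** *Suppose that, when the long timer ceases to be active, the even ring gates are off and the odd ones are on. Suppose that any further inputs to the ring stay off. Then time divides into consecutive moves, labeled cyclically $0,2,\dots,n-1,1,3,\dots,n-2$, each lasting between $1/(10K)$ and 4.*

*During move $j$, with indices modulo $n$, gate $j-1$ becomes off and gate $j$ passes from off to active. The move ends when gate $j+1$ ceases to be active. Every other ring gate stays off or stays active.*

### 4.7 The Simulation

Let $|C|$ count the inputs, outputs and gates of a circuit $C$ of fan-in two.

**Theorem 5.** *Fix σ, λ and η. There are $\varepsilon>0$ and a polynomial-time algorithm with the following property. Given $C:\{0,1\}^m\to\{0,1\}^m$ and $\alpha\in\{0,1\}^m$, it builds a five-star network with $O(|C|)$ ratings and users $u_1,\dots,u_m$. Every admissible ε-run has iterations $i_0<i_1<\cdots$, spaced $O(|C|)$ apart, at which*
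$$P^{i_j}(u_l)\ge0.99\ \text{ if }C^j(\alpha)_l=1,\qquad P^{i_j}(u_l)\le0.74\ \text{ if }C^j(\alpha)_l=0.$$
*If bit $l$ is the same in $C^j(\alpha)$ and $C^{j+1}(\alpha)$, its bound holds throughout $[i_j,i_{j+1}]$. The constants in $O(|C|)$ depend on σ, λ and η.*

*Proof.* Rewrite $C$ with NOR gates of bounded fan-in and fan-out. By R1 and R2, an acyclic network of depth $d$ with steady inputs has the correct values after time $3d$, and keeps them.

*Clocks.* Choose an odd $j_1\approx n/5$ and an even $j_2\approx2n/5$. Add a gate whose inputs are ring gates $j_1$ and $j_2$. In each cycle of Lemma 4, both inputs are off from the end of move $j_1+1$ to the start of move $j_2$. At least one is active outside the window from the start of move $j_1+1$ to the end of move $j_2$.

This gate therefore gives one long pulse per cycle. A second gate, using positions near $3n/5$ and $4n/5$, gives a later pulse. Trees of NOT gates distribute the negations of the pulses as *closing signals*.

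*Latches.* A latch with data $d$, negated data $\bar d$ and closing signal $\gamma$ consists of
$$r_0=\mathrm{NOR}(\gamma,\bar d),\quad r_1=\mathrm{NOR}(\gamma,d),\quad o=\mathrm{NOR}(r_1,\bar o),\quad \bar o=\mathrm{NOR}(r_0,o).$$
While γ is on, $r_0$ and $r_1$ are off, and the stored bit persists.

Suppose $d$ is on and $\bar d$ is off. Then $r_1$ stays off. Once γ has been off for time 9, $o$ is on and $\bar o$ is off. This state persists whatever $r_0$ does, so closing the latch does not disturb it. A latch already in this state is never disturbed. The other data value is symmetric.

Use two registers of $m$ latches. On the first pulse, the first register loads $C$ applied to the second. On the second pulse, the second register loads the first. Attach an output gate and an amplifier to each gate $o$ of the second register, and let $u_l$ be the probes.

Take $n=\Theta(|C|)$ so large that $n/11$ moves outlast all propagation, latch, output and amplifier delays. This is possible because μ and ε do not depend on $n$.

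*Start.* Assign α to both registers, 0 to the even ring gates and 1 to the odd ones. Extend the assignment by the NOR rule. Give a private short timer to every gate of speed 1 that is assigned 0, except ring gate 0.

By time 3 all gates of speed 1 assigned 0 are off. By time 6 all those assigned 1 are on. Every gate assigned 0, except ring gate 0, has an input assigned 1. The assignment therefore survives the short timers, which are off by time 200. The long timer is on until time 2500, so the hypothesis of Lemma 4 is met.

Each cycle now applies $C$ once. Let $i_j$ be the start of the first window in cycle $j$, counting from 0. A stored 1 turns the output gate off, and a stored 0 turns it on. Lemma 3 gives the claimed bounds.

There are $O(|C|)$ gates. Only finitely many local configurations occur, so all group sizes outside the two blocks are constants. Both blocks have size $O(|C|)$. ∎

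## 5 Consequences

We answer three questions, with σ, λ and η fixed.

### 5.1 Must the Scores Converge? (RQ1)

**Corollary 6.** *There is a five-star network with a user whose fraud probability, in every admissible exact run, is at least 0.99 infinitely often and at most 0.74 infinitely often.*

*Proof.* Apply Theorem 5 to a single NOT gate. ∎

### 5.2 Can They Be Predicted? (RQ2)

**Corollary 7.** *Fix an admissible initialization, such as setting all state entries to $\frac12$. Given a five-star network and a user, it is PSPACE-hard to distinguish whether the user's score is eventually always at least 0.99 or eventually always at most 0.74.*

*Moreover, there are arbitrarily large networks with $M$ ratings in which a score stays at most 0.74 for $2^{\Omega(M)}$ consecutive iterations and is eventually always at least 0.99.*

*Proof.* Let $C$ be the step function of a polynomial-space machine, with a bit that is set permanently on acceptance. For the second claim, use an $m$-bit counter of size $O(m)$ with a permanent overflow bit. ∎

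### 5.3 Would Another Solver Help? (RQ3)

One could define the true scores as a fixed point and compute them by some other method.

**Theorem 8.** *There is $\varepsilon>0$ for which the following problem is PPAD-hard. The input is a five-star network that is promised to have a nondegenerate fixed point. The output is one number per user, such that some nondegenerate ε-fixed point has every fraud probability within 0.1 of the corresponding number.*

*Proof.* In Pure-Circuit, one assigns $0$, $1$ or $\bot$ to nodes, each of which is the output of exactly one constraint.

- A NOR or NOT constraint requires output 1 if all inputs are 0, and output 0 if some input is 1.
- A PURIFY constraint has one input and two outputs. At least one output must be a bit, and both must equal the input if it is a bit.

This problem is PPAD-complete even when every node has total degree at most 3 [3, Corollary 2.3].

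Represent each node by a gate of bias 1 and speed 1. For NOR and NOT, use arcs of weight 64. For PURIFY, feed the input to two intermediate gates, with weights 64 and 512. Feed each of these to one output node with weight 64. Finally, give every node two output gates with amplifiers, using incoming weights 4 and 4096.

At a nondegenerate ε-fixed point, R1 and R2 show that $I\ge2$ implies off and $I\le\frac14$ implies on. Assign 1 to a node if its first probe's estimate exceeds 0.865. Assign 0 if its second probe's estimate is below 0.865. Otherwise assign $\bot$. By Lemma 3,
$$\text{on}\Rightarrow\text{assigned }1\Rightarrow\zeta>\tfrac1{16},\qquad \text{off}\Rightarrow\text{assigned }0\Rightarrow\zeta<\tfrac1{2048}.$$
Thus the assignment is well defined. It satisfies NOR and NOT, and it satisfies PURIFY when the input is a bit. For any input level, either $64\zeta\le\frac14$ or $512\zeta\ge2$. Hence one PURIFY output is always on or off.

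It remains to check the promise. Consider the compact convex set of states with $s=\operatorname{mean}X\le1-\eta$. On it, the mean of $Y$ at each item of block A is at most $\frac78$ (Appendix A). So
$$s'\le\tfrac78(1-s)+s^2+O(\varepsilon)\le1-\eta,$$
where the last inequality follows by convexity from the cases $s=0$ and $s=1-\eta$. The continuous update preserves this set, and Brouwer's theorem gives a fixed point. ∎

## 6 Conclusion

The smoothing in AdaptFD lets a five-star rating network act as a clocked computer. On such networks the scores need not have a limit, and both their long-run behavior and their nondegenerate fixed points are hard to compute. Running the algorithm with a stopping rule still returns scores, but they are a snapshot of this process.

Our networks are engineered, and we make no claim about how often such behavior occurs in real data. Theorem 5 also does not cover starts with $T\equiv1$. Finding small oscillating networks, and treating networks of bounded degree, remain open.

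## Appendix

### A Proof of Lemma 1

For $k\ge1$, each $P(u)$ is within $O(\varepsilon)$ of the weighted mean of $u$'s distrust values, and $s$ is within $O(\varepsilon)$ of the mean of $X$ on block A.

**The default $s$.** Put $d(H)=\frac12(|1-H|+|\frac12-H|)$. This lies in $[\frac14,\frac34]$, and equals $\frac14$ for $H\ge\frac12$. At an item $p$ of block A, the mean of $Y$ is
$$a\bar P+a\,d(H(p))+b\,d(\bar H)\in[\tfrac18,\tfrac78],$$
where the bars on $P$ and $H$ denote block means. So $s^1$ is within $O(\varepsilon)$ of a convex combination of $s^0$ and numbers in $[\frac18,\frac78]$. For $k\ge1$,
$$s'=s+\bar a(1-s)(d-s)+O(\varepsilon)\quad\text{for some }d\in[\tfrac14,\tfrac34].\tag{10}$$
Consequently $s\le1-\eta/2$ throughout. If $s^0\ge\eta$, then also $s\ge\eta/2$ throughout.

**The default $y$.** On block B we have $\beta=X$ and $|D|\le X$. Thus
$$T'\ge aT^2+(1-T)\eta/2-O(\varepsilon)\ge a\eta/8.$$
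Also $H=y+T(v-y)$ there, with $v\ge\frac34$. So the positive part of $\frac34-y$ contracts by the factor $1-a\eta/8$, up to $O(\varepsilon)$. After a bounded number of steps, $y\ge0.7$ permanently.

From then on $H\ge\frac12$ on block A, so $d=\frac14$ in (10). Hence $s$ approaches $\frac14$ geometrically, up to $O(\varepsilon)$.

Once $s\le0.3$, let $M$ be the largest distrust among the ratings of private users of block B and of the grounds. For these ratings $|y-v|\le0.3$, so
$$M'\le(a+0.3\bar a+0.3)M+O(\varepsilon)\le0.95M+O(\varepsilon).$$
The claim about grounds follows, and $y'=y_*+O(M+\varepsilon)$.

**Items of one gate.** Two such items $p,\tilde p$ receive the same ratings from the same users. Let Δ be the mean of $|X(u,p)-X(u,\tilde p)|$ over these users, with the terms of non-core users doubled. The two values of β differ by at most Δ, and the two values of $H$ by at most $\frac34\Delta$.

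By (3), the new difference for user $u$ is at most
$$\big(\tfrac34a+|s-Y(u,\tilde p)|\big)\Delta+2\varepsilon.$$
For core users, $0\le Y\le\frac34+\frac a4$. The other users have share $O(\mu)$. Therefore
$$\Delta'\le\big(\tfrac12+a+|s-\tfrac14|+O(\mu)\big)\Delta+O(\varepsilon).$$
Since $a<\frac12$, this is eventually a contraction. ∎

### B Proof of Lemma 2

Let ω list the values $(\beta,h)$ at the gates rated by an auxiliary group. Let $X^*(\omega)$ be the fixed point of (6). That map is $\frac12$-Lipschitz in $X$ and $O(1)$-Lipschitz in ω. Hence, for any fixed ω and any $k\ge k'\ge k_0$,
$$\|X^k-X^*(\omega)\|\le2^{-(k-k')}+O\Big(\mu^3+\sum_{j=1}^{k-k'}2^{-j}\|\omega^{k-j}-\omega\|\Big).\tag{11}$$
Put $\varphi(x)=x-\frac34x^2$.

**Step 1: every gate has $x^{k_0}\ge\mu^{1/4}$.** Initially $x\ge\eta$, and always $x'\ge\eta x/2-O(\mu)$. So $x$ is bounded below by a positive constant at any fixed iteration.

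For $k\ge1$, the mean of $Y$ over the core ratings is $(a+\bar a|y-\frac14|)x+O(\mu)$. Lemma 1 then gives
$$x'=\varphi(x)+O(\rho^kx+\mu).$$
Since $k_0=O(\log(1/\mu))$, there is a constant $\gamma\in(0,\frac14]$ with $(1-\gamma)^{k_0}\ge\mu^{1/5}$. From some fixed iteration on, the term $O(\rho^kx)$ is at most $\gamma x/4$ in size. Concavity of φ then gives
$$x'\ge(1-\gamma)\min(x,\gamma)-O(\mu).$$
Thus $x^{k_0}\ge\Omega(\mu^{1/5})-O(\mu k_0)\ge\mu^{1/4}$.

**Step 2: descent.** Count iterations $n$ from $k_0$, and put $n_0=\mu^{-1/4}$. For a small constant $\nu>0$, we claim that every gate satisfies
$$\frac1{n+n_0}\le x^n\le\frac2{n+1}\qquad(0\le n\le\nu/\mu).\tag{12}$$
This holds for $n=0$. Assume that it holds up to $n$.

By (4), $h=cx+O(\mu)$, which is positive when ν is small. By (11) with $\omega=0$, the auxiliary groups are within $O(1/(n+1))$ of $X^\circ$. The balance condition gives $R=O(1/(n+1))$. So (5) yields
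$$x^{n+1}=\varphi(x^n)+O\big(\mu/(n+1)\big),$$
with a constant independent of ν.

The function φ is concave, increases on $[0,\frac23]$, and has maximum $\frac13$. Using (12), for small μ,
$$\frac1{n+1+n_0}+\frac1{5(n+n_0)^2}\le\varphi(x^n)\le\frac2{n+2}-\frac1{(n+1)^2}\qquad(n\ge2).$$
For $n\le1$ the left inequality still holds, and $\varphi\le\frac13$ suffices on the right. Both margins absorb the error when $n\le\nu/\mu$, because $(n+n_0)^2\le2n^2+2\mu^{-1/2}$. This proves (12).

Let $k_*=k_0+\lfloor\nu/\mu\rfloor$. During the last $\nu/(2\mu)$ iterations before $k_*$, every $x_i/\mu$ lies in $[1/(2\nu),4/\nu]$. Taking ν small ensures that all $\zeta_i\ge2$ there.

**Step 3: slow motion.** Suppose that all $x_i=O(\mu)$ over a period of $3n_1$ iterations, where $n_1=\lceil3\log_2(1/\mu)\rceil+1$, and that they remain so.

After the first $n_1$ iterations, (11) gives $X=X^\circ+O(\mu)$. Eq. (4) and the balance condition then give the formulas for $\beta_i$ and $h_i$ in (7). They also give $R=O(\mu)$, so (5) reads
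$$\xi'=\xi+2\bar ac\,\xi_-+O(\mu).$$
Here $2\bar ac=\frac32-2a\in(\frac12,\frac32)$. Thus $\xi_-$ at least halves at each step, up to $O(\mu)$.

After another $n_1$ iterations, $\xi\ge-O(\mu)$. Therefore ξ changes by $O(\mu)$ per step, and ω changes by $O(\mu^2)$ per step.

After the last $n_1$ iterations, (11) with $\omega=\omega^k$ gives $X^k=X^*(\omega^k)+O(\mu^2)$. This justifies (8). The choices in Section 4.4 turn it into (9), and the bounds on $W_i$ follow from (7).

Step 2 supplies the hypothesis up to $k_*$. Afterwards, (9) makes every level that is at least 2 decrease. The bound $x_i=O(\mu)$ therefore persists by induction, with a fixed constant.

**Step 4: fixed points.** Apply Lemma 1 and (11) to the constant run, and let $M=\max_ix_i$. Then $R=O(M+\mu)$. If $M/\mu$ exceeds a large constant, then $h>0$ at a maximizing gate, and (5) gives
$$0=-\tfrac34M^2+O(\mu M).$$
Hence $M=O(\mu)$, and Step 3 applies. ∎

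### C Proof of Lemma 3

The number of stages is fixed before ε. Each comparison below follows a convergent scalar recursion. It therefore holds to any desired tolerance after a constant delay, provided ε is small. We take $s=\frac14$ and $y=y_*$, and omit these tolerances.

Put $v_0=\frac14$, and $v_n=0$ for $n\ge1$. Stage $n$ is *below θ* if all its items have $\beta\le\theta$ and $|H-v_n|\le y\theta$. It is *above θ* if they all have $\beta\ge\theta$ and $H-v_n\ge y\theta$. For $n\ge1$ we have $H=y\beta$.

At the output gate, $\Gamma=O(\delta^2)$, with a constant that depends only on λ and the incoming weight. By (7), an off gate is below $\theta^-=2\mu\Gamma/c$, and an on gate is above $\theta^+=\mu\delta/4$.

**Upper comparison.** Suppose stage $n-1$ is below θ. The users of stage $n$ satisfy $P'\le aP+\bar ay\theta+\theta/4$, and its items satisfy
$$\beta'\le a\max P+by\theta+(ay+\tfrac14)\beta.$$
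So stage $n$ comes below $\Lambda\theta$, where
$$\Lambda=\frac{\bar ay+a/(4\bar a)}{3/4-ay}.$$
At $y=\frac14+c$ the numerator equals $1-ay$. Since Λ increases with $y$, we have $\Lambda\ge\frac43$.

**Lower comparison.** Suppose stage $n-1$ is above $\theta\le\frac14$. For $Y\le\frac14$, the expression $(1-\beta)Y+\beta/4$ is nondecreasing in both variables. We may therefore bound the scores in stage $n$ from below by iterating, from zero,
$$P\mapsto(1-\theta)(aP+\bar ay\theta)+\theta/4.$$
The limit $P_\theta$ is at most $\frac14$. We may then bound the items' values from below by iterating
$$\beta\mapsto(1-\beta)(aP_\theta+by\theta+ay\beta)+\beta/4.$$
This map is increasing and concave, and preserves $[0,\frac14]$. Let $\psi(\theta)$ be its fixed point there. Stage $n$ comes above $\psi(\theta)$.

The function ψ is continuous and increasing, and $\psi(\theta)=\Lambda\theta+O(\theta^2)$. Put $\theta_*=\bar a/(4-a)\in[\frac17,\frac14]$. For $0<\theta<\theta_*$,
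$$(1-\theta)(a+\bar ay)>(1-\theta_*)(1-a/4)=\tfrac34.$$
It follows that $P_\theta>\theta$, and then that $\psi(\theta)>\theta$.

**Number of stages.** Choose $C$ and a small $\theta_1$, depending only on λ, such that $5C\theta_1\le\frac12$ and
$$\psi(\theta)\ge\Lambda\theta(1-C\theta)\ge\tfrac54\theta\qquad(\theta\le\theta_1).$$
The iterates of $\theta^+$ that are at most $\theta_1$ sum to at most $5\theta_1$. Over this range, $\psi^n(\theta^+)\ge\Lambda^n\theta^+/2$.

After passing $\theta_1$, the iterates reach $0.995\theta_*$ in a number of steps bounded in terms of λ. Use the first $n$ at which they do so as the number of stages. Then $\Lambda^n\theta^+$ is bounded in terms of λ alone.

Since $\theta^-/\theta^+=O(\delta)$, a small δ gives $\Lambda^n\theta^-\le\frac1{2000}$. Allowing for the tolerances, the last stage is below $10^{-3}$ when the gate is off, and above $0.99\theta_*$ when it is on.

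**The probe.** If the last stage is below $\theta=10^{-3}$, then $P'\ge aP+\bar a-2\theta$. The limiting lower bound is at least $0.996$.

If it is above $\theta=0.99\theta_*$, then $aP+\bar a(1-y\theta)\ge\frac14$, and so
$$P'\le(1-\theta)\big(aP+\bar a(1-y\theta)\big)+\theta/4.$$
The limit of this bound is a weighted mean of $1-y\theta\le0.894$ and $\frac14$. The weight on $\frac14$ is $\theta/(\bar a+a\theta)\ge0.2475$. The mean is therefore less than $0.735$. ∎

### D Proof of Lemma 4

In this proof, the constants in $O(\cdot)$ are absolute. We maintain the following at the start of move $j$:

- gates $j,j+2,\dots,j+n-3$ are off;
- gates $j+1,j+3,\dots,j+n-2$ are active, and gate $j+1$ is on;
- gate $j-1$ and the long timer are not active.

This holds for the first move.

While gate $j+1$ is active, R1 and R2 preserve the status of gates $j+2,\dots,j+n-2$. Gate $j-1$ and the long timer fall at rates bounded below by absolute constants until they are off. So all inputs of gate $j$ are off within time $O(1/K)$. By R2, gate $j$ is active within a further time $13/K$.

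During this period, R3 gives $\zeta_j=O(1/K)$, so $I_{j+1}=O(1)$. Thus $\zeta_{j+1}$ loses only $O(1/K)$, and stays at least $\frac14$ when $K$ is large.

From then on gate $j$ stays active. By R1, gate $j+1$ ceases to be active within time 3. Its level falls at rate at most $2K+4$, so this takes time at least $1/(10K)$.

At that moment the conditions for move $j+2$ hold, provided that gate $j+3$ is on. Either that gate has been on from the start, or its predecessor has been off for at least $(n-3)/2$ moves. These moves take time at least $(n-3)/(20K)>3$, so R2 applies. ∎

## References

[1] V. Chatziafratis, T. Roughgarden, and J. R. Wang. On the computational power of online gradient descent. In *COLT*, 2019. arXiv:1807.01280.

[2] C. de Kerchove and P. Van Dooren. Iterative filtering for a dynamical reputation system. arXiv:0711.3964, 2007.

[3] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. In *FOCS*, 2022. Numbering follows arXiv:2209.15149.

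[4] J. Fearnley and R. Savani. The complexity of the simplex method. In *STOC*, 2015.

[5] F. C. Hoppensteadt and E. M. Izhikevich. *Weakly Connected Neural Networks*. Springer, 1997.

[6] J. M. Kleinberg. Authoritative sources in a hyperlinked environment. *Journal of the ACM*, 46(5):604–632, 1999.

[7] S. Kumar, B. Hooi, D. Makhija, M. Kumar, C. Faloutsos, and V. S. Subrahmanian. Rev2: Fraudulent user prediction in rating platforms. In *WSDM*, 2018. Earlier version: FairJudge, arXiv:1703.10545.

[8] A. Mishra and A. Bhattacharya. Finding the bias and prestige of nodes in networks based on trust scores. In *WWW*, 2011.

[9] J. Saúde, G. Ramos, L. Boratto, and C. Caleiro. A robust reputation-based group ranking system and its resistance to bribery. arXiv:2004.06223, 2020.

[10] J. Šíma and P. Orponen. Continuous-time symmetric Hopfield nets are computationally universal. *Neural Computation*, 15(3):693–733, 2003.

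[11] S. Tang and R. K. Wong. Adaptive fraud detection on e-commerce platforms. In *ECAI*, 2024. doi:10.3233/FAIA240788.

[12] J. Török, T. Shimada, F. Ogushi, K. Tunyogi, J. Kertész, and K. Kaski. Convergence criteria for self-consistent measures in bipartite networks. arXiv:2601.04030, 2026.
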